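# Stochastic Bandits with Graph Feedback in Arbitrarily Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with a directed feedback graph whose mean rewards may change in every round. Existing dynamic regret bounds for graph feedback count every change of the distributions, and they typically pay a worst-case graph parameter such as the independence number $\alpha$. We assign to each time interval $I$ an *effective dimension* $d(I)\le 2\alpha$, a gap-weighted fractional domination number of the time-averaged rewards. We give one algorithm, knowing only the graph and the horizon $T$, whose dynamic regret is $\tilde O(\sum_k\sqrt{d(I_k)|I_k|})$ for every partition of time into intervals $I_k$ with a constant best arm. The rewards may fluctuate arbitrarily inside each interval. We prove corresponding lower bounds and determine the minimax regret for every non-complete graph, reward gap and number of best-arm switches. With $S$ switches, the algorithm always attains $\tilde O(\sqrt{\alpha ST})$, which answers a question of Lu, Hu, and Zhang (2021). For a fixed gap, the optimal rate is $\tilde\Theta(\sqrt{\gamma ST})$, where $\gamma$ is the fractional domination number.

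## 1 Introduction

In a stochastic bandit problem, a learner repeatedly picks one of $K$ arms and collects a random reward. One choice often carries information about others, as when a user's response to a recommendation reveals her response to similar items. Mannor and Shamir (2011) and Caron et al. (2012) modeled this by a feedback graph, in which playing an arm also reveals the rewards of its out-neighbors.

Lu, Hu, and Zhang (2021) studied this model when the reward distributions change $L$ times. For known $L$ and a fixed minimum gap, they obtained dynamic regret $\tilde O(\sqrt{\alpha LT})$. For unknown $L$ and undirected graphs, they obtained $\tilde O(\sqrt{\theta LT})$, where $\theta\ge\alpha$ is the clique covering number. They asked for a parameter-free $\tilde O(\sqrt{\alpha LT})$ bound on directed graphs.

Behind this lies a broader question: how much do side observations help in a changing world? The rate $\sqrt{\alpha LT}$ understates the help in two ways. First, $L$ counts harmless changes, and it equals $T$ as soon as the rewards drift. Second, $\alpha$ ignores arms that are poor to play but good to observe from. A star has $\alpha=K-1$, although one play of its center inspects every arm.

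Removing both defects together is difficult. Whether an observer is worth playing depends on its own gap and on the gaps of the arms it reveals. If these gaps move in every round, an exploration plan computed from past data may always be out of date.

We show that a learner can nevertheless perform as if it faced only *time averages* of the rewards. Our main result, Theorem 3, is a single algorithm satisfying
$$\mathbb E[\mathrm{DR}(T)]\le\tilde O\left(\min_{I_1,\dots,I_m}\ \sum_{k=1}^m\Big(\sqrt{d(I_k)\,|I_k|}+\min_{a}D_{I_k}(a)\Big)\right).\tag{1}$$
The minimum is over all partitions of the horizon into intervals. Here $D_I(a)$ is the regret of playing arm $a$ throughout $I$, and $d(I)$ is the effective dimension of Definition 2. The bound has three consequences.

- **Worst case.** If the horizon splits into $S\le L$ intervals with a constant best arm, the regret is $\tilde O(\sqrt{\alpha ST})$ on every directed graph.
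- **Every graph and gap.** If the best arm also leads by $\Delta\ge0$, the algorithm attains the minimax rate without knowing $S$ or $\Delta$ (Theorem 5). For constant $\Delta$ on a star, this is $\tilde\Theta(\sqrt{ST})$, whereas $\sqrt{\alpha LT}$ is of order $\sqrt{KLT}$.
- **Every environment.** The bound adapts to the actual gaps, separately on each interval. Theorem 4 turns any environment into a family of comparable dimension on which the first term of (1) is unavoidable.

We build the algorithm in three steps. The first, Exp3-OB, contains the main new idea. It is an exponential weights method that pays each arm a bonus for the uncertainty it would remove from *other* arms. Its accumulated bonuses form a fractional packing, dual to the covering problem of every time average at once. The learner therefore never has to estimate or solve a covering problem. The second step tunes the learning rate, and the third adapts to switches of the best arm.

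## 2 Related Work

For ordinary bandits, Garivier and Moulines (2011) obtained $\sqrt{LT}$ rates with known $L$. Auer, Gajane, and Ortner (2019) and Chen et al. (2019) removed this knowledge by randomly scheduled replays. Abbasi-Yadkori, György, and Lazić (2023) replaced $L$ by the number of best-arm switches, and Suk and Kpotufe (2022) replaced it by the smaller number of significant shifts. Without side observations $d(I)=K$, and (1) recovers these bounds up to logarithms. Zhang (2026) treats switching regret for ordinary bandits with an unknown number of switches, also using local improvements as the signal for adaptation. That criterion is stronger than ours in one respect, since the comparator's loss is not multiplied by a logarithm.

The reduction of Wei and Luo (2021) is designed to turn a stationary rate $\sqrt{\alpha T}$ into $\sqrt{\alpha LT}$, so we do not regard that special case as our main contribution. It takes the stationary rate as an input and charges for harmless changes. Gerogiannis et al. (2026) report an error in its published analysis, and we do not use it. They prove $\tilde O(\sqrt{\alpha LT})$ for undirected graphs when changes are detectable and well separated, monitoring the arms through a dominating set. We need neither assumption.

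For stationary graph feedback, gap-weighted covering programs go back to Buccapatnam, Eryilmaz, and Shroff (2014). Information and reward are also traded explicitly by Liu, Buccapatnam, and Shroff (2018) and Zhang et al. (2023). Kocák and Carpentier (2023) characterized the adversarial minimax regret against a fixed arm at every horizon. Our worst-case profile $d_G$ is essentially a reparametrization of their complexity. To our knowledge, no earlier result adapts to the gap-dependent cost of observation when the gaps vary arbitrarily.

We borrow implicit exploration from Kocák et al. (2014) and Neu (2015), and fixed share from Herbster and Warmuth (1998). Our restart schedule is a variant of that of Luby, Sinclair, and Zuckerman (1993). The sampling probabilities of our audits come from the replay literature above.

## 3 Preliminary

Let $K,T\ge2$. The learner knows $T$ and a directed graph $G$ on $[K]$ with all self-loops. The reward vectors $y_t\in[0,1]^K$ are independent across rounds, and their distributions are fixed in advance, with means $\mu_t$. In round $t$ the learner plays $a_t$ and sees $y_t(a)$ for every $a$ with $a_t\to a$.

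For a vector $\mu$, let $\Delta_\mu(a)=\max_b\mu(b)-\mu(a)$, and write $\Delta_t=\Delta_{\mu_t}$. The dynamic regret is $\mathrm{DR}(T)=\sum_{t}\Delta_t(a_t)$. For an interval $J$, put
$$D_J(a)=\sum_{t\in J}\Delta_t(a),\qquad \bar\mu_J=\frac1{|J|}\sum_{t\in J}\mu_t .$$
These quantities satisfy
$$|J|\,\Delta_{\bar\mu_J}(a)=D_J(a)-\min_bD_J(b).\tag{2}$$

For $x\in\mathbb R_+^K$, let $x[a]=\sum_{b\to a}x(b)$. We say that $x$ *covers* $A$ if $x[a]\ge1$ for all $a\in A$. The fractional domination number $\gamma\ge 1$ is the least mass of a cover of $[K]$. The independence number $\alpha$ is the size of a largest set with no edge between distinct members.

**Definition 1 (Covering Cost).** *For $\epsilon>0$,*
$$d(\mu,\epsilon)=\min\Big\{\sum_b x(b)\max\{1,\Delta_\mu(b)/\epsilon\}:\ x\text{ covers }\{a:\Delta_\mu(a)\le\epsilon\}\Big\}.$$

This is the price, in units of $\epsilon$, of observing every $\epsilon$-optimal arm once, when each play is charged at least $\epsilon$.

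**Definition 2 (Effective Dimension).** *The effective dimension $d(I)$ is the least $d>0$ such that $d(\bar\mu_J,\epsilon)\le d$ for all intervals $J\subseteq I$ and all $\epsilon\ge\sqrt{d/|J|}$.*

The least value exists because $d(\mu,\epsilon)$ is right-continuous in $\epsilon$. Clearly $d(I)$ is monotone under inclusion. The worst case over rewards is described by
$$d_G(\epsilon)=\max_{A\ne\emptyset}\ \min_{x\text{ covers }A}\Big(\sum_{b\in A}x(b)+\max\{1,1/\epsilon\}\sum_{b\notin A}x(b)\Big).$$
This function is continuous and nonincreasing, and $d(\mu,\epsilon)\le d_G(\epsilon)$ for all $\mu\in[0,1]^K$.

**Lemma 1.** *We have $\gamma\le d(I)\le2\alpha$ and $\gamma\le d_G(\epsilon)\le\min\{2\alpha,\gamma\max\{1,1/\epsilon\}\}$. If $\epsilon\le1/\alpha$, then $d_G(\epsilon)\ge\alpha$.*

For an example, take an undirected star with one leaf optimal throughout $I$. Suppose that in each round the center's gap is at most $c\ge1$ times the gap of every other leaf. Averages inherit this property. Hence $d(I)\le c$, however small or erratic the gaps are, while $\alpha=K-1$.

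Throughout, we set
$$H=1+\lceil\log_2T\rceil,\qquad\lambda=10\log(KT),\qquad\kappa=3\lambda H,\qquad\Lambda=12\kappa H^2 .$$
Note that $H\le\min\{\lambda,T\}$ and $\lambda>13.8$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and tildes hide only powers of $\lambda$. Proofs are given in the appendices.

## 4 Warm-up: Exp3-OB

The final algorithm shares its rounds among $H$ lanes. We therefore design the first two algorithms for a learner that is *selected* in each round independently with probability $1/H$. It plays and observes only when selected, but updates in every round.

Algorithm 1 is Exp3 with an Observer Bonus. The quantity $w_t(a)$ measures how poorly arm $a$ is observed, and $v_t$ is its average under the current distribution. The bonus $\beta_t(b)$ is the rate at which $v_t$ would fall if extra observations were taken from $b$.

**Algorithm 1** Exp3-OB

**Input:** budget $r\ge1$

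1. Start from the uniform distribution. In each round $t$, perform Steps 2–6.
2. Set $w_t(a)=\dfrac1{1+r\,p_t[a]/H}$, $\ v_t=\langle p_t,w_t\rangle$, and $\beta_t(b)=\dfrac rH\sum_{a:\,b\to a}p_t(a)w_t(a)^2$.
3. If selected, play $a_t\sim p_t$.
4. Set $\hat\ell_t(a)=r\,w_t(a)(1-y_t(a))\,\mathbb 1\{\text{selected and }a_t\to a\}$.
5. With $X_t(b)=\exp\big((\beta_t(b)-\hat\ell_t(b))/r\big)$ and $Z_t=\langle p_t,X_t\rangle$, set
$$p_{t+1}(b)=\Big(1-\frac1T\Big)\frac{p_t(b)X_t(b)}{Z_t}+\frac1{KT}.$$
6. If the values $v_s$ of this run sum to at least $r$, *expire*.

Define the following quantity, which is monotone under inclusion:
$$\psi(W)=10\lambda^3\sqrt{d(W)|W|}+\min_aD_W(a).$$

**Theorem 1.** *Consider a run of Exp3-OB with budget $r$.*

*(a) With probability at least $1-(K+1)Te^{-\lambda}$, every arm $b$ and every interval $J$ within the run satisfy*
$$\sum_{t\in J}\big(\langle p_t,\Delta_t\rangle+\beta_t(b)\big)\le D_J(b)+3\lambda r.\tag{3}$$

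*(b) If the run starts in the first round of an interval $W$ and $r\ge\psi(W)$, then it expires during $W$ with probability at most $1/2$.*

Part (a) certifies the regret for as long as the run lasts. Part (b) says that its lifetime is governed by the time averages.

## 5 Improved Algorithm: RULER

The right budget is unknown, so we try all budgets at comparable total cost. Let $\rho(i)$ be the largest power of two dividing $i$. At most $N/2^j$ indices $i\le N$ have $\rho(i)=2^j$, so
$$\sum_{i\le N}\rho(i)\le HN\qquad\text{for }N\le T.\tag{4}$$

**Algorithm 2** RULER

1. For $i=1,2,\dots$, run a fresh Exp3-OB with budget $\rho(i)$ until it expires.

**Theorem 2.** *(a) Suppose (3) holds for all runs of RULER. If an interval $J$ is covered by the first $N$ runs, then $\sum_{t\in J}\langle p_t,\Delta_t\rangle\le\min_aD_J(a)+\kappa N$.*

*(b) If RULER starts in the first round of $W$, then with probability at least $1-e^{-\lambda}$ it begins at most $5\lambda\psi(W)$ runs during $W$.*

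Thus RULER achieves (1) for the partition with one interval. It may still react too slowly when the best arm switches often.

## 6 Adaptive Algorithm: AUDIT

AUDIT works in epochs. Each epoch has a budget $R$ and a planned length $n$, both powers of two. For each lane $j\in\{0,\dots,H-1\}$ with $2^j\le n$, the planned rounds are cut into $2^j$ equal *windows*. A window $J$ is audited with probability $q_J=\sqrt{|J|/n}$, which means that a fresh copy of RULER runs in its lane during $J$. The single window of lane 0 is always audited, and its copy is the *leader*.

Short audits check on longer ones. For audited windows $J\subsetneq J'$ in lanes $j$ and $j'$, define
$$Y(J',J)=H\sum_{t\in J}y_t(a_t)\big(\mathbb 1\{j_t=j\}-\mathbb 1\{j_t=j'\}\big)-\sigma_J,\qquad\sigma_J=2H\sqrt{\lambda|J|},$$
where $j_t$ is the lane selected in round $t$. This is a lower confidence bound on the advantage of the short audit.

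**Algorithm 3** AUDIT

**Input:** graph $G$, horizon $T$

For epochs $i=1,2,\dots$, until round $T$ is completed:

1. Set $R=\rho(i)$. Draw $u$ uniformly from $\{0,\dots,H-1\}$ and set $n=\min\{2^u,R^2\}$.
2. Draw an independent uniform $U_J\in[0,1]$ for each window $J$. Audit $J$ if $U_J\le q_J$.
3. In each round, draw a lane $j_t$ uniformly. If that lane has a running copy, select it. Otherwise, play from the leader's distribution and discard the feedback. Update all running copies.
4. End the epoch after the first round in which one of the following occurs.
   - (i) The copy of an audited window $J$ is *exhausted*, meaning that its $\lceil q_JR\rceil$-th run expires.
   - (ii) An audited window $J$ ends, and $Y(J',J)>\Lambda RU_J$ for some audited $J'\supsetneq J$.
   - (iii) The epoch reaches length $n$.

The random threshold in (ii) makes the chance of a restart proportional to the advantage found, up to the cap $q_J$. The algorithm therefore never needs to know how large a significant advantage is.

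**Theorem 3.** *For every environment and every partition of $[T]$ into intervals $I_1,\dots,I_m$, AUDIT satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le O(\lambda^{10})\sum_{k=1}^m\Big(\sqrt{d(I_k)|I_k|}+\min_aD_{I_k}(a)\Big).$$

**Corollary 1.** *Suppose $[T]$ splits into $S$ intervals, each having an arm that is optimal throughout. Let $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. Then*
$$\mathbb E[\mathrm{DR}(T)]=\tilde O\Big(\min\big\{\sqrt{\alpha ST},\ \sqrt{\alpha T}+(\alpha V)^{1/3}T^{2/3}\big\}\Big).$$

**Remark 1.** Up to logarithmic factors, each round takes time linear in the number of edges. The algorithm computes none of $\alpha$, $\gamma$, $d_G$ or $d(I)$.

## 7 Lower Bounds

Our first lower bound starts from an arbitrary sequence of means.

**Theorem 4.** *Take any environment with means in $[1/4,1/2]$ and any partition $I_1,\dots,I_m$. There is a finite family of Bernoulli environments with the following properties.*

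*(a) On each $I_k$, all members are obtained from one average $\bar\mu_J$ with $J\subseteq I_k$, by raising a best arm throughout $I_k$ and at most one other arm on a subinterval. This splits $I_k$ into at most three stationary pieces, each of effective dimension at most $6d(I_k)$.*

*(b) Every learner has, on some member, expected dynamic regret*
$$\Omega\Big(\sum_k\min\Big\{|I_k|,\ \sqrt{(d(I_k)-2)_+\,|I_k|}\Big\}\Big).$$

Whenever $3\le d(I_k)\le|I_k|$ for all $k$, AUDIT is therefore within logarithmic factors of the best learner designed for this family.

Next, let $\mathcal C(S,\Delta)$ be the class of environments that split into at most $S$ intervals, on each of which one arm's mean exceeds all others by at least $\Delta$ in every round.

**Theorem 5.** *Suppose $G$ lacks at least one edge, $3\le S\le T$, and $0\le\Delta\le1/8$. Let $\epsilon_0$ be the unique solution of $\epsilon^2T/S=d_G(\epsilon)$, and put $\epsilon^*=\max\{\Delta,\epsilon_0\}$. The minimax expected dynamic regret over $\mathcal C(S,\Delta)$ is*
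$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{d_G(\epsilon^*)\,ST}\Big\}\Big),$$
*and AUDIT attains it. The lower bound loses no logarithm and already holds for environments with at most $S$ stationary pieces.*

**Remark 2.** Arbitrary fluctuation between switches thus costs only logarithmic factors. By Lemma 1, $d_G(\epsilon^*)$ is of order $\alpha$ when $\epsilon^*\le1/\alpha$, and of order $\gamma$ when $\Delta$ is a positive constant.

## 8 Conclusion and Future Work

We have bounded the cost of tracking the best arm by the cost of observing the near-optimal arms of the time-averaged rewards. One parameter-free algorithm attains this bound, and it is minimax optimal across graphs, gaps and numbers of switches.

The constants and logarithmic factors are large, and we make no claim of practicality. Theorem 4 gives optimality over a family derived from the environment, so it does not exclude smaller regret on a single fixed environment. We also assume a known graph with self-loops. It would be interesting to learn whether observer bonuses remain effective when the graph is hidden or the played reward is unobserved.

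## A Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Every set $A$ has a cover supported on $A$ of mass at most $2\alpha$. This is known (Harutyunyan et al. 2018), and we include a proof. By linear programming duality, it suffices to bound the mass of any weighting $u\ge0$ of $A$ that gives weight at most 1 to the out-neighborhood of each $b\in A$.

Within any nonempty subset of the support of $u$, the $u$-weighted averages of in-neighborhood weight and out-neighborhood weight agree. So some member has both weights at most 1. Select it, delete it together with all its neighbors, and repeat. Each step removes weight at most 2, and the selected arms are independent. Hence $u$ has mass at most $2\alpha$.

This gives $d_G\le2\alpha$ and $d(I)\le2\alpha$. A minimum cover of $[K]$ gives $d_G(\epsilon)\le\gamma\max\{1,1/\epsilon\}$. Taking $A=[K]$ gives $d_G\ge\gamma$, and taking $\epsilon$ large gives $d(I)\ge\gamma$. Finally, if $x$ covers a maximum independent set $A$, then
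$$\alpha\le\sum_{a\in A}x[a]\le\sum_{b\in A}x(b)+\alpha\sum_{b\notin A}x(b),$$
which proves the last claim. □

**Proof of Corollary 1.** The first bound follows from Theorem 3, Lemma 1 and Cauchy–Schwarz. For the second, cut $[T]$ into $\lceil T/n\rceil$ intervals of length at most $n$, and on each use the arm that is best in its first round. The sum in Theorem 3 is at most $2T\sqrt{2\alpha/n}+2nV$. Take $n=\min\{T,\lceil\alpha^{1/3}(T/V)^{2/3}\rceil\}$. □

## B Proof of Theorem 1

Let $\ell_t=1-\mu_t$ and $P_t(a)=p_t[a]/H$, and let $\mathbb E_t$ denote expectation given the past. Let $\tau$ be the last round of the run. The event $\{t\le\tau\}$ is determined before round $t$. Since $v_t\le1$, the values $v_t$ of the run sum to at most $2r$.

From $rP_tw_t=1-w_t$ we obtain
$$0\le\hat\ell_t,\beta_t\le r,\qquad\mathbb E_t\hat\ell_t=(1-w_t)\ell_t,\qquad\mathbb E_t\hat\ell_t^{\,2}\le rw_t,\qquad\langle p_t,\beta_t\rangle\le v_t.\tag{5}$$
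On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x+x^2/2$. Thus $1-\hat\ell_t/r\le X_t\le e^{-\hat\ell_t/r}+2\beta_t/r$, and
$$1-\frac{\ell_t(b)}r\le\mathbb E_tX_t(b)\le1-\frac{\ell_t(b)}r+\frac{2w_t(b)+2\beta_t(b)}r.\tag{6}$$

**Part (a).** We first use the argument of Neu (2015). Write $\hat\ell_t(b)=rw_t(b)\xi$ with $\xi\in[0,1]$, and put $x=\xi/(rP_t(b))$. Then $\hat\ell_t(b)/r\le x/(1+x)\le\log(1+x)$, so
$$\mathbb E_t\,e^{\hat\ell_t(b)/r}\le e^{\ell_t(b)/r}.$$
By (5) and (6), we also have $\mathbb E_tZ_t\le\exp\big((4v_t-\langle p_t,\ell_t\rangle)/r\big)$.

Apply the maximal inequality for nonnegative supermartingales, once for each starting round. With the stated probability, all $b$ and all intervals $J$ in the run satisfy
$$\sum_J\hat\ell_t(b)\le\sum_J\ell_t(b)+\lambda r,\qquad r\sum_J\log Z_t\le-\sum_J\langle p_t,\ell_t\rangle+8r+\lambda r.$$
We have $1/(KT)\le p_t(b)\le1$ and $(1-1/T)^{|J|}\ge e^{-2}$. Telescoping $\log p_t(b)$ over $J$ therefore gives
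$$\sum_J\big(\beta_t(b)-\hat\ell_t(b)\big)-r\sum_J\log Z_t\le r\,(2+\log(KT)).$$
Add these three inequalities. Since $\langle p_t,\ell_t\rangle-\ell_t(b)=\langle p_t,\Delta_t\rangle-\Delta_t(b)$ and $10+2.1\lambda\le3\lambda$, we obtain (3).

**Part (b).** Write $d=d(W)$ and $\pi_t(a)=\mathbb E[p_t(a)\mathbb 1\{t\le\tau\}]$. We bound $\mathbb E\sum_{t\in W,\,t\le\tau}v_t$ in three steps.

*Step 1: arms with small cumulative gap are well observed.* Let $J\subseteq W$ be an interval, and let $A\subseteq\{a:D_J(a)\le r\}$. Put $\epsilon=r/|J|\ge\sqrt{d/|J|}$. By (2), the arms of $A$ are $\epsilon$-optimal for $\bar\mu_J$. Definition 2 thus provides a cover $x$ of $A$ with $\sum_bx(b)\max\{1,\Delta_{\bar\mu_J}(b)/\epsilon\}\le d$. Using (2) again, together with $\min_bD_J(b)\le r$, we get
$$\sum_bx(b)\big(D_J(b)+3\lambda r\big)\le(3\lambda+2)rd\le4\lambda rd.$$
On the other hand,
$$\sum_bx(b)\beta_t(b)=\frac rH\sum_ax[a]\,p_t(a)w_t(a)^2\ge\frac rH\sum_{a\in A}p_t(a)w_t(a)^2.$$
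Apply (3) to the part of $J$ up to $\tau$, multiply by $x(b)$, and sum over $b$. On the event of part (a), this gives
$$\sum_{t\in J,\,t\le\tau}\ \sum_{a\in A}p_t(a)w_t(a)^2\le4\lambda Hd.$$
The left side never exceeds $T$, so its expectation is at most $5\lambda Hd$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t\in J,\,t\le\tau}\ \sum_{a\in A}p_t(a)w_t(a)\le\sqrt{5\lambda Hd\,|J|\sum_{a\in A}\max_{t\in J}\pi_t(a)}.\tag{7}$$

*Step 2: expected weight decays with cumulative gap.* Suppress the index $t$. Since $Z\ge1/e$,
$$\frac{X(b)}Z\le1+X(b)-Z+Q(b),\qquad Q(b)=e\,|X(b)-Z|\,|1-Z|.$$
Jensen's inequality gives $\langle p,Q\rangle\le2e\langle p,(X-1)^2\rangle$. Moreover, $(X-1)^2\le\hat\ell^{\,2}/r^2+4\beta/r$. By (5), $\mathbb E_t\langle p,Q\rangle\le28v/r$. Combining this with (6), we find
$$\mathbb E_t\,p_{t+1}(b)\le e^{-\Delta_t(b)/r}p_t(b)+f_t(b),\qquad f_t\ge0,\qquad\sum_bf_t(b)\le\frac{\langle p_t,\Delta_t\rangle+32v_t}r+\frac1T.$$
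Set $F_s(b)=1/K$ in the first round $s$ of $W$, and $F_{t+1}(b)=\mathbb E[f_t(b)\mathbb 1\{t\le\tau\}]$ afterwards. Unrolling the recursion gives
$$\pi_t(b)\le\sum_{u=s}^tF_u(b)\,e^{-D_{[u,t-1]}(b)/r}.\tag{8}$$
By part (a), $\mathbb E\sum_{t\in W,\,t\le\tau}\langle p_t,\Delta_t\rangle\le r+3\lambda r+1$. Hence
$$\sum_{u\in W}\sum_bF_u(b)\le1+(3\lambda+2)+64+1\le8\lambda.\tag{9}$$

*Step 3: each arm gets its own partition of time.* Form the dyadic tree on $W$, using intervals of length $2^j$ aligned at $s$ and truncated to $W$. It has at most $H$ levels. Call a node $J$ a *tile* of arm $a$ if $D_J(a)\le r$, and $J$ is either the root or has a parent $J^+$ with $D_{J^+}(a)>r$. Since $r\ge1$, the tiles of $a$ partition $W$. Let $A_J$ be the deterministic set of arms having tile $J$.

Fix a level, an arm $a$ and a round $u$. Consider the tiles of $a$ at this level that contain a round $t\ge u$, and list their parents in time order. Each parent has at most two tiles. If $t$ lies in the $i$-th parent with $i\ge2$, then $[u,t-1]$ contains $i-2$ whole parents, so $D_{[u,t-1]}(a)\ge(i-2)r$.

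When (8) is summed over these tiles, the coefficient of $F_u(a)$ is therefore at most $2(1+\sum_{i\ge0}e^{-i})<6$. At the root level it is at most 1. By (9), each level satisfies
$$\sum_J\sum_{a\in A_J}\max_{t\in J}\pi_t(a)\le48\lambda.$$
Now sum (7) with $A=A_J$ over all nodes, applying Cauchy–Schwarz within each level:
$$\mathbb E\sum_{t\in W,\,t\le\tau}v_t\le H\sqrt{240\lambda^2Hd|W|}\le5\lambda^3\sqrt{d|W|}\le r/2.$$
Expiry during $W$ requires this sum to reach $r$. Markov's inequality completes the proof. □

## C Proof of Theorem 2

For (a), fix an arm and sum (3) over the intersections of $J$ with the runs. There are at most $T$ runs, so (4) applies.

For (b), let $r_0\le2\psi(W)$ be the least power of two that is at least $\psi(W)$, and let $M=\lceil2\lambda\rceil$. If more than $Mr_0$ runs begin during $W$, then the runs numbered $r_0,2r_0,\dots,Mr_0$ all expire during $W$. Each has budget at least $r_0$. Apply Theorem 1(b) conditionally at its start, to the remainder of $W$. The probability that all of them expire is at most $2^{-M}\le e^{-\lambda}$. Finally, $Mr_0\le5\lambda\psi(W)$. □

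## D Proof of Theorem 3

Fix the partition. For a sequence $f_t$, write $f(J)=\sum_{t\in J}f_t$. Let $b_k$ minimize $D_{I_k}$, and put $z_t=\Delta_t(b_k)$ for $t\in I_k$. Define
$$d_k=d(I_k),\qquad\Phi_k=\sqrt{d_k|I_k|}+z(I_k).$$
Every interval $W\subseteq I_k$ satisfies $\psi(W)\le10\lambda^3\sqrt{d_k|W|}+z(W)$.

We first analyze one epoch, conditionally on its past and on $n$. In each lane that has windows, $\sum_Jq_J^2=1$. Since $n\le R^2$, we also have $q_JR\ge\sqrt{|J|}\ge1$.

**A coupling.** Generate all rewards and lane choices for the planned rounds up to $T$. Run a copy of RULER on *every* window, with independent arm draws, ignoring the stopping rules. Define $Y(J',J)$ for all nested pairs using these copies. Let $\mathcal F$ denote all this information. It is independent of the variables $U_J$. The true epoch is obtained by using the audited copies until Step 4 ends it.

Write $g^J_t=\langle p^J_t,\Delta_t\rangle$, where $p_t^J$ is the distribution of the copy of $J$. Let $\mathcal E$ be the $\mathcal F$-measurable event that the following hold.

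- **(E1)** Inequality (3) holds for all runs of all copies.
- **(E2)** For all windows $J\subsetneq J'$ with $J\subseteq[T]$, we have $g^{J'}(J)-g^J(J)-2\sigma_J\le Y(J',J)\le g^{J'}(J)$.
- **(E3)** If $J$ begins in $I_k$, its copy begins at most $5\lambda\psi(J\cap I_k)$ runs during $J\cap I_k$.

The increments of $Y(J',J)+\sigma_J$ lie in $[-H,H]$ and have conditional means $g_t^{J'}-g_t^J$. By the Azuma–Hoeffding inequality, (E2) fails for a given pair with probability at most $2e^{-2\lambda}$. There are at most $HT$ runs, $HT$ windows and $H^2T$ pairs. Together with Theorems 1(a) and 2(b), a union bound gives $\Pr(\mathcal E^c)\le1/(8T^2)$.

Suppose an interval $W\subseteq J\cap I_k$ contains no round after the exhaustion of $J$. On $\mathcal E$, Theorem 2(a) gives
$$g^J(W)\le z(W)+2\kappa q_JR.\tag{10}$$

The next lemma shows that a sufficiently large budget makes progress.

**Lemma 2.** *Suppose an epoch starts in $I_k$, with $|I_k|\le n<2|I_k|$ and $R\ge150\lambda^4\Phi_k$. With probability at least $1/2$, it reaches the last round of $I_k$.*

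*Proof.* Rule (iii) cannot stop the epoch earlier. Condition on $\mathcal F$ and assume $\mathcal E$.

If the copy of $J$ is exhausted within $I_k$, then (E3) gives
$$q_JR\le50\lambda^4q_J\sqrt{d_kn}+5\lambda z(J\cap I_k)\le q_JR/2+5\lambda z(J\cap I_k).$$
Hence $q_J\le10\lambda z(J\cap I_k)/R$. The probability that any such window is audited is at most $10\lambda Hz(I_k)/R\le1/8$.

For rule (ii), we need only consider pairs $J\subsetneq J'$ where $J\subseteq I_k$ contains no round after the exhaustion of $J'$. By (E2) and independence, such a pair triggers the rule with probability at most $q_{J'}g^{J'}(J)/(\Lambda R)$. By (10), these probabilities sum to at most
$$\frac H{\Lambda R}\sum_{J'}q_{J'}\big(z(J'\cap I_k)+2\kappa q_{J'}R\big)\le\frac{H^2\big(z(I_k)+2\kappa R\big)}{\Lambda R}\le\frac14.$$
Adding $\Pr(\mathcal E^c)\le1/8$ proves the lemma. □

The following lemma holds for every choice of $R$ and $n$.

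**Lemma 3.** *Let $[s,\tau]$ be the rounds of an epoch. Its expected regret is at most*
$$O(\lambda^4)R+O(\lambda^6)\,\mathbb E\Big[z([s,\tau])+\sum_{k:\,I_k\subseteq[s,\tau]}\Phi_k\Big].$$

*Proof.* Let $\Gamma_i$ be the sum of $g^{J'}(J'\cap[s,\tau])$ over the audited windows $J'$ of lane $i$. By Step 3 of Algorithm 3, the expected regret is at most $\mathbb E\Gamma_0+H^{-1}\sum_i\mathbb E\Gamma_i$. It suffices to bound $\mathbb E\Gamma_i$ for a fixed $i$. The event $\mathcal E^c$ contributes at most 1, so assume $\mathcal E$.

Call $I_k$ *interior* to an audited window $J'$ if $I_k\subseteq J'\cap[s,\tau-1]$. At most two non-interior intervals meet $J'\cap[s,\tau]$. By (10), the expected contribution of all non-interior intervals is at most
$$\mathbb Ez([s,\tau])+\sum_{J'}q_{J'}\cdot4\kappa q_{J'}R=\mathbb Ez([s,\tau])+4\kappa R.\tag{11}$$

For the interior intervals, condition on $\mathcal F$ and on the variables $U_{J'}$ of lane $i$. Consider a window $J\subseteq[T]$ strictly inside an audited window $J'$ of that lane. Say that $J$ *fires* if it is audited and either its copy is exhausted during $J$ or $Y(J',J)>\Lambda RU_J$. These events are conditionally independent, with probabilities that we denote by $h_J$.

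If $J$ fires, the epoch ends by the last round of $J$. Ordering the windows by their last rounds, we obtain
$$\mathbb E\sum_Jh_J\mathbb 1\{\max J<\tau\}\le\sum_Jh_J\prod_{J''\text{ before }J}(1-h_{J''})\le1.\tag{12}$$

Now fix $I_k\subseteq J'$. If $|J'|=1$, its contribution is at most $1\le\Phi_k$, so suppose $|J'|>1$. Put
$$e_t=g_t^{J'}-(1+5\kappa\lambda)z_t,\qquad\zeta=4H\sqrt\lambda+\kappa\min\big\{50\lambda^4\sqrt{d_k},\ 2R/\sqrt n\big\}.$$
Let $J\subseteq I_k$ be a window strictly inside $J'$. If its copy is exhausted during $J$, then $h_J=q_J$. Otherwise the copy uses at most $\min\{5\lambda\psi(J),2q_JR\}$ runs. Theorem 2(a) and (E2) then give $Y(J',J)\ge e(J)-\zeta\sqrt{|J|}$.

Call $J$ *heavy* if $e(J)>2\zeta\sqrt{|J|}$. Since $\zeta\sqrt{|J|}\le(4H\sqrt\lambda+2\kappa)q_JR\le\Lambda q_JR$, in both cases
$$h_J\ge\frac{\zeta\sqrt{|J|}}{\Lambda R}\qquad\text{for every heavy }J.\tag{13}$$

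Partition $I_k$ into maximal windows strictly inside $J'$. There are at most two of each length. Repeatedly halve any heavy part. This process stops, because single rounds are not heavy.

The original parts that are not heavy contribute at most $14\zeta\sqrt{|I_k|}$ to $e(I_k)$. Every other final part is a non-heavy child of a heavy window $J$, and such children of $J$ together contribute at most $3\zeta\sqrt{|J|}$. By (13),
$$g^{J'}(I_k)\le(1+5\kappa\lambda)z(I_k)+14\zeta\sqrt{|I_k|}+3\Lambda R\sum_{J\subseteq I_k}h_J.$$
The first two terms are $O(\lambda^6)\Phi_k$. Sum over the interior intervals, whose windows all end before $\tau$. By (12), the last terms contribute at most $3\Lambda R=O(\lambda^4)R$ in expectation. Adding (11) proves the lemma. □

**Completing the proof.** Let $N_k$ be the number of epochs that start in $I_k$. Let $R_k\le300\lambda^4\Phi_k$ be the least power of two that is at least $150\lambda^4\Phi_k$.

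Every $R_k$-th epoch has budget at least $R_k$. Since $R_k^2\ge2|I_k|$, such an epoch draws $n\in[|I_k|,2|I_k|)$ with probability at least $1/H$. By Lemma 2, if it starts in $I_k$, it is the last epoch to do so with conditional probability at least $1/(2H)$. Hence $\mathbb EN_k\le2HR_k$.

There are at most $T$ epochs. By (4), the expected sum of their budgets is at most
$$H\sum_k\mathbb EN_k=O(\lambda^6)\sum_k\Phi_k.$$
Finally, sum Lemma 3 over the epochs. The epochs are disjoint, so the bracketed terms total at most $2\sum_k\Phi_k$. The expected regret is therefore $O(\lambda^{10})\sum_k\Phi_k$. □

## E Proofs of Theorems 4 and 5

We hide a change in a rarely observed interval, as in Garivier and Moulines (2011), and use the covering program to choose the arm. All rewards in this appendix are independent Bernoulli variables.

Fix $\mu\in[1/4,1/2]^K$, a best arm $a^*$, and $0<\epsilon\le1/4$. Let $A=\{a:\Delta_\mu(a)\le\epsilon\}$. Let $d^\circ$ be the value of the program in Definition 1 when $x(a^*)$ is free of charge. Capping $x(a^*)$ at 1 preserves a cover, so $d^\circ\ge d(\mu,\epsilon)-1$.

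The *base* environment has means $\mu$, except that $a^*$ is raised by $\epsilon/2$. A *bump* additionally raises one arm of $A\setminus\{a^*\}$ to $\mu(a^*)+\epsilon$ on one interval. In every round of these environments, the best arm leads by at least $\epsilon/2$.

**Lemma 4.** *Over $n$ rounds, every learner has expected regret at least $B/3200$ on the base or on some bump, where $B=\min\{n\epsilon,\sqrt{d^\circ n}\}$.*

*Proof.* Assume $d^\circ>0$, so that $A\ne\{a^*\}$. Put $l=\lfloor B/(200\epsilon)\rfloor$.

If $l=0$, compare the base with a bump in the first round. The first action has the same law in both. It therefore costs at least $\epsilon/4\ge B/800$ in one of them.

Let $l\ge1$, and assume that the regret on the base is at most $B/4$, since otherwise we are done. Let $p$ be the expected frequency of plays on the base. Each $b\ne a^*$ has gap $\Delta_\mu(b)+\epsilon/2$ there, so
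$$\sum_{b\ne a^*}p(b)\max\{1,\Delta_\mu(b)/\epsilon\}\le\frac B{2n\epsilon}\le\frac12.$$
In particular, $p(a^*)\ge1/2$. Let $a$ minimize $p[a]$ over $A\setminus\{a^*\}$. If $p[a]>0$, then $p/p[a]$ together with a free unit on $a^*$ covers $A$. Thus, in all cases,
$$p[a]\le\frac B{2n\epsilon d^\circ}\le\frac1{2\epsilon B}.$$

Partition the rounds into intervals $J$ with $l\le|J|\le2l$. Let $N_J$ be the expected number of observations of $a$ during $J$ on the base. The bump of $a$ on $J$ shifts one mean by at most $2\epsilon$ within $[1/4,3/4]$. By the chain rule, the divergence from the law of the history on the base to its law on this bump is $\mathrm{KL}_J\le\frac{64}3\epsilon^2N_J$. Hence
$$\sum_J\frac{|J|}n\,\mathrm{KL}_J\le\frac{128}3\epsilon^2\,l\,p[a]\le\frac18.$$
By Pinsker's and Jensen's inequalities, there is a $J$ such that, under its bump, the expected fraction of $J$ spent on $a^*$ is at least $1/2-1/4$. The regret on that bump is at least $\epsilon l/8\ge B/3200$. □

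These bounds add over consecutive intervals. Choose the environment on each interval in turn, treating the earlier history as part of the learner's randomness. Later choices do not affect earlier regret.

**Proof of Theorem 4.** Fix $k$, and write $d=d(I_k)$ and $n=|I_k|$. Since $d/2$ fails the condition in Definition 2, there are $J\subseteq I_k$ and $\epsilon_1\ge\sqrt{d/(2|J|)}$ with $d(\bar\mu_J,\epsilon_1)>d/2$. Put $\mu=\bar\mu_J$ and $\epsilon=\min\{\epsilon_1,1/4\}$.

All gaps of $\mu$ are at most $1/4$, so $d(\mu,\epsilon)=d(\mu,\epsilon_1)$. Thus $d^\circ\ge(d-2)_+/2$, and $n\epsilon\ge\min\{n/4,\sqrt{dn/2}\}$. Let the family consist of all choices of a base or a bump on each $I_k$. Lemma 4 gives (b).

For (a), first note that $d(\mu,\epsilon')\le d$ for all $\epsilon'\ge2\epsilon$. This follows from Definition 2 if $\epsilon=\epsilon_1$, and from $d(\mu,\epsilon')=\gamma\le d$ otherwise.

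Let $\nu$ be a mean vector of the base or of a bump, so that $|\Delta_\nu-\Delta_\mu|\le\epsilon$. If $\eta<\epsilon/2$, only one arm is $\eta$-optimal for $\nu$, and $d(\nu,\eta)=1$. If $\eta\ge\epsilon/2$, every $\eta$-optimal arm of $\nu$ is $4\eta$-optimal for $\mu$, and
$$\max\{1,\Delta_\nu/\eta\}\le6\max\{1,\Delta_\mu/(4\eta)\}.$$
Hence $d(\nu,\eta)\le6d(\mu,4\eta)\le6d$. □

**Proof of Theorem 5.** Write $d^*=d_G(\epsilon^*)$ and $n=T/S$.

*Upper bound.* Refine the given intervals into at most $2S$ intervals of length at most $\lceil n\rceil\le2n$. Let $J$ lie in one of them, and let $\epsilon\ge\sqrt{2d^*/|J|}\ge\sqrt{d^*/n}$.

If $\epsilon<\Delta$, then $\bar\mu_J$ has a single $\epsilon$-optimal arm, and $d(\bar\mu_J,\epsilon)=1$. If $\epsilon\ge\Delta$, then $\epsilon\ge\epsilon^*$, because $\epsilon^*$ equals either $\Delta$ or $\sqrt{d^*/n}$. In that case $d(\bar\mu_J,\epsilon)\le d^*$. Each interval therefore has effective dimension at most $2d^*$, and Theorem 3 gives $\tilde O(\sqrt{d^*ST})$. The bound $T$ is trivial.

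*Lower bound.* Take $\epsilon=\min\{2\epsilon^*,1/4\}$, so that $\epsilon/2\ge\Delta$. We use $\mu=\frac14+\frac14\mathbb 1_{A_0}$ for a set $A_0$ chosen to make $d^\circ\ge d^*/16$.

- If $d^*\ge16$, let $A_0$ attain the maximum in $d_G(\epsilon^*)$. When $\epsilon<1/4$, the arms outside $A_0$ have weight $1/(8\epsilon^*)$, so $d(\mu,\epsilon)\ge d^*/8$. When $\epsilon=1/4$, Lemma 1 gives $d(\mu,\epsilon)=\gamma\ge d^*/8$. In both cases $d^\circ\ge d^*/8-1\ge d^*/16$.
- If $d^*<16$, choose arms with $a^*\not\to a$ and let $A_0=\{a^*,a\}$. Then $d^\circ\ge1\ge d^*/16$.

Split $[T]$ into $\lfloor S/3\rfloor$ intervals of length at least $n$, and apply Lemma 4 on each. The resulting environment has at most $S$ stationary pieces and belongs to $\mathcal C(S,\Delta)$. Since $n(\epsilon^*)^2\ge d^*$, each interval contributes $\Omega(\min\{n,\sqrt{d^*n}\})$. The total regret is $\Omega(\min\{T,\sqrt{d^*ST}\})$. □
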